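# A Trichotomy for Hereditary Feature-Selection Problems with Local Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distinct Vectors asks for $k$ columns of a binary matrix that tell all rows apart. It is one of few problems with a conditional lower bound that is double-exponential in the solution size. We show that this behavior is the rule among fixed-parameter tractable problems of its kind. Consider any problem that asks for $k$ columns such that each requirement in a list is met by one of them. Suppose that each requirement concerns a bounded number of rows, and that the admissible lists are closed under deleting rows. Over a fixed finite alphabet, every such problem is polynomial-time solvable, or W[1]-hard, or solvable in $2^{2^{O(k)}}\cdot\mathrm{poly}$ time but, unless FPT = W[1], not in $2^{2^{o(k)}}\cdot\mathrm{poly}$ time.

In the last case, a single algorithm is optimal up to a $\mathrm{poly}(k)$ factor in the exponent, under the nonuniform version of FPT ≠ W[1]. Under FPT ≠ W[1] we prove two further results. If all pairs of rows carry the same requirements, and these force the rows to differ, then the optimal base of the inner exponential is a zero-error capacity. For ordinal data the general upper bound becomes triple-exponential, and a natural problem on rankings needs this much time.

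**Keywords:** feature selection, parameterized complexity, sensitivity, Shannon capacity

## 1 Introduction

Write $[n]=\{1,\dots,n\}$. Let $\Sigma$ be either a finite alphabet or the set $\mathbb Q$; we call the latter the *ordinal* case. A *column* on a finite set $V$ of rows is a map $x\colon V\to\Sigma$, and a *matrix* is a list of columns. For finite $\Sigma$, the *pattern* of $x$ on $W\subseteq V$ is the restriction $x|_W$. In the ordinal case it is the relation $\{(v,w)\in W^2: x(v)\le x(w)\}$.

Fix an integer $t\ge2$ and a finite set $\Gamma$ of nonempty relations over $\Sigma$ with arities in $[t]$. In the ordinal case, membership in a relation must depend only on the pattern of the tuple. A *requirement* consists of a relation $R\in\Gamma$ and a matching tuple $(v_1,\dots,v_r)$ of distinct rows. These rows form its *scope*. A column $x$ *meets* the requirement if $(x(v_1),\dots,x(v_r))\in R$, and *misses* it otherwise.

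A *specification* $T$ is a set of rows together with a set of requirements on them. A matrix is *valid* for $T$ if each requirement is met by some column. The restriction $T[W]$ keeps the rows in $W$ and the requirements whose scopes lie in $W$. A class $\mathcal C$ of specifications is *hereditary* if it is closed under restrictions and under renaming rows. Each such class defines a problem.

> **Selection($\mathcal C$)**
>
> *Instance:* A specification $T\in\mathcal C$, a matrix $A$ on the rows of $T$, and $k\in\mathbb N$.
>
> *Question:* Do some at most $k$ columns of $A$ form a valid matrix for $T$?

Membership in $\mathcal C$ is a promise and need not be decidable. A valid set of columns of $A$ is a *solution*.

Imposing $\ne$ on all pairs of rows gives Distinct Vectors, also known as Test Cover. Imposing it on pairs with different class labels gives the W[2]-complete Feature Set problem [CM03]. Other choices ask for a superimposed code, a perfect hash family, or a covering array among the given columns. More generally, take any satisfiable monotone condition on the set of patterns shown on $t$ rows. Its conjunctive normal form is a list of requirements.

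The kernel of Froese et al. [FBNS16] solves binary Distinct Vectors in $2^{2^{O(k)}}\cdot\mathrm{poly}$ time. Pilipczuk and Sorge [PS20] excluded $2^{O(2^{ck})}\cdot\mathrm{poly}$ time for $c<1/2$ under the Exponential Time Hypothesis; see also [CFMT24]. That hypothesis was reported to be false in October 2026. Molter [Mol26], who discusses these reports, excluded $2^{o(2^k)}\cdot\mathrm{poly}$ time, with effective little-$o$, under FPT ≠ W[1].

Double-exponential lower bounds in the solution size are regarded as rare [CFMT24], and they have been proved one problem at a time. We ask what causes them, and whether other selection criteria lead to other running times.

The answer depends on one quantity. An entry of a valid matrix is *critical* if changing this entry alone can make the matrix invalid. The *sensitivity* $s(k)\in\{0,1,\dots,\infty\}$ of $\mathcal C$ is the supremum of the number of critical entries in a single column. The supremum ranges over all $T\in\mathcal C$ and all valid matrices for $T$ with at most $k$ columns. For binary Distinct Vectors, $s(k)=2^k$.

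**Theorem 1.** *Let $\Sigma$ be finite and let $\mathcal C$ be hereditary.*

1. *If $s$ is bounded, then Selection($\mathcal C$) is polynomial-time solvable.*
2. *If $s$ is finite everywhere but unbounded, then Selection($\mathcal C$) is solvable in $2^{2^{O(k)}}\cdot\mathrm{poly}$ time. Unless FPT = W[1], there is a $\delta>0$ such that it is not solvable in $2^{2^{\delta k}}\cdot\mathrm{poly}$ time. This holds even under the promise that the smallest solution size is at most $k$ or more than $k^{1+\delta}$.*
3. *If $s(k)=\infty$ for some $k$, then Selection($\mathcal C$) is W[1]-hard.*

*The same holds in the ordinal case, except that the upper bound in (2) becomes $2^{2^{2^{O(k)}}}\cdot\mathrm{poly}$.*

Thus, assuming FPT ≠ W[1], a problem in this family that has a single-exponential algorithm is already polynomial-time solvable. Over a finite alphabet, a problem that is fixed-parameter tractable at all has a double-exponential algorithm.

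Sensitivity also determines the running time much more precisely.

**Theorem 2.** *There is an algorithm, depending only on $\Sigma$ and $\Gamma$, with the following property. For every hereditary $\mathcal C$ whose sensitivity is finite everywhere but unbounded, it solves Selection($\mathcal C$) in $2^{O(s(k)\log^3 s(k))}\cdot\mathrm{poly}$ time.*

*Assume Conjecture 5 below. Then no such problem is solvable in $2^{g(k)}\cdot\mathrm{poly}$ time if $g(k+a)=o(s(k))$ for every constant $a$. For finite $\Sigma$, this excludes $2^{o(s(k))}\cdot\mathrm{poly}$ time.*

The class $\mathcal K_\Gamma$ consists of the specifications that impose every relation of $\Gamma$ on every matching tuple of distinct rows. Let $M(k)$ be the supremum of the number of rows of a valid $k$-column matrix for this class. Suppose that $M$ is finite and some relation contains no constant tuple. We show that then $s(k)=M(k)^{1-o(1)}$. Theorem 2 therefore gives nearly matching bounds even where the growth rate of $M$ is unknown, as it is for superimposed codes. For requirements on pairs, the uniform assumption suffices.

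**Theorem 3.** *Let $\Sigma$ be finite and let $\Gamma$ consist of binary relations, one of which contains no constant pair. Let $\beta=\sup_{k\ge1} M(k)^{1/k}$. Then Selection($\mathcal K_\Gamma$) is solvable in $2^{\beta^k k^{O(1)}}\cdot\mathrm{poly}$ time. Unless FPT = W[1], it is not solvable in $2^{O(\gamma^k)}\cdot\mathrm{poly}$ time for any $1\le\gamma<\beta$.*

For example, let a non-complete graph on $\Sigma$ record which values can be confused. Ask that any two rows have non-confusable values in some selected column. Then $\beta$ is the Shannon capacity of the graph, which is $\sqrt5$ for the five-cycle [Lov79]. For selecting a pairwise covering array over at least two symbols, $\beta=2^{2/|\Sigma|}$ by [GKV93].

Ordinal data can require the third exponential. In **Suitable Rankings** we select $k$ numerical columns such that each row strictly exceeds any two other rows in some selected column. This is Selection($\mathcal K_\Gamma$) for the single relation $\{(a,b,c):a>\max(b,c)\}$.

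**Theorem 4.** *Suitable Rankings is solvable in $2^{2^{2^k+O(k)}}\cdot\mathrm{poly}$ time. Unless FPT = W[1], it is not solvable in $2^{2^{2^{(1-\epsilon)k}}}\cdot\mathrm{poly}$ time for any $\epsilon>0$.*

Triple-exponential lower bounds are known for structural parameters [MM16]. We know of no earlier one for a natural problem in NP parameterized by solution size.

The assumption FPT ≠ W[1] says that $\kappa$-cliques in $\nu$-vertex graphs cannot be detected in $f(\kappa)\nu^{O(1)}$ time for computable $f$. Only Theorem 2 needs its nonuniform version, because we cannot in general construct matrices of maximum sensitivity efficiently.

**Conjecture 5** (Nonuniform FPT ≠ W[1]). *There is no constant $c$ such that, for every fixed $\kappa$, circuits of size $O(\nu^c)$ detect $\kappa$-cliques in $\nu$-vertex graphs.*

Several ideas below have earlier sources.

- Classifying problems by their admissible constraint structures follows Grohe [Gro07]. Meeting constraints with several assignments is the covering view of Dinur and Kol [DK13].
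- Our algorithm adapts the construction of decision trees from certificates, and its analysis uses the idea of block sensitivity [BI87, Nis91].
- Our reduction keeps the layout of [PS20], with few forced columns and exponentially many optional ones. Here the forced columns come from an arbitrary sensitive matrix instead of binary addresses.
- The reduction starts from the gap Set Cover instances reported by Guruswami and Ren [GR26]; see also [LZ26].

Logarithms have base two unless indicated, and $\mathrm{poly}$ denotes a polynomial in the input length. Hidden constants may depend on $\Sigma$, $\Gamma$, $t$ and $\mathcal C$. In reductions from Clique we assume that $\kappa\ge2$ and that $\nu$ exceeds a suitable computable function of $\kappa$. Smaller instances are solved by brute force.

## 2 Proof of Theorem 1

We first give an algorithm whose running time is governed by $s$. We then show that $s$ can grow only in restricted ways. Finally, we turn any matrix with many critical entries into a reduction from Clique.

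We use three standard tools.

- *Perfect hashing* [AYZ95]. In $2^{O(r)}|V|^{O(1)}$ time one can construct $2^{O(r)}\log(2|V|)$ maps $V\to[r]$ such that every set of at most $r$ elements is mapped injectively by one of them.
- *Sunflowers* [ER60]. Among $q$ distinct sets of size at most $t$, there are $\Omega(q^{1/t})$ sets of equal size whose pairwise intersections all coincide.
- *Ramsey's theorem.* Given $r$ and $b$, every $r$-coloring of the $t$-subsets of a large enough set has a monochromatic $b$-subset. For colorings of pairs with $r\ge2$, a set of size $r^{rb}$ is large enough.

Let $\Sigma_0=\Sigma$ for finite $\Sigma$, and $\Sigma_0=[2t]$ in the ordinal case. Every pattern on at most $2t$ rows is realized with values in $\Sigma_0$. A set of at most $2t$ rows therefore carries at most $p:=|\Sigma_0|^{2t}$ patterns.

Patterns have the following *extension property*. If $x$ and $y$ have the same pattern on $W$, then some column equals $x$ on $W$ and has the pattern of $y$ on all rows. This is trivial for finite $\Sigma$. In the ordinal case, compose $y$ with a suitable increasing bijection of $\mathbb Q$.

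For each critical entry we fix a *bad value* that makes the matrix invalid, and a requirement that is then unmet, its *witness*. The scope of the witness contains the row of the entry, and no other column meets the witness. The entry stays critical when we restrict to rows that include this scope. It also stays critical when we delete other columns without losing validity.

### 2.1 The algorithm

The following lemma supplies critical entries throughout the paper.

**Lemma 6.** *Let $F$ be valid for $T$, and let $G$ be a matrix of the same shape. Let $E_1,\dots,E_L$ be requirements of $T$ that all columns of $G$ miss. Suppose that each row in which $F$ and $G$ differ lies in at most one of their scopes. Then one can compute in polynomial time a valid matrix of the same shape with at least $L$ critical entries.*

*Proof.* Start with $F$. As long as some entry that differs from $G$ can be set to its value in $G$ without losing validity, do so. In the final matrix $F'$, every entry that differs from $G$ is critical. Since $F'$ is valid, it has such an entry in the scope of each $E_i$. By assumption, these entries lie in distinct rows. ∎

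**Lemma 7.** *One algorithm solves Selection($\mathcal C$) in $2^{O(q\log q)}\cdot\mathrm{poly}$ time for every hereditary $\mathcal C$, where $q=k^2(s(k)+2)$.*

*Proof.* We may assume that $k\ge1$ and that $A$ has a column.

*Construction.* A pattern on $W$ *forces* a requirement if every column over $\Sigma$ with this pattern meets it. By the extension property, this depends only on the part of the pattern inside the scope. Hence it is easy to test.

We explore a search tree. A node consists of a set $W$ of rows and patterns $\pi_1,\dots,\pi_k$ on $W$, subject to two conditions:

- each $\pi_j$ is the pattern of a column of $A$;
- each requirement of $T[W]$ is forced by some $\pi_j$.

The root has $W=\emptyset$. If the patterns of a node force all requirements of $T$, we accept. Otherwise we pick a requirement $E$ that none of them forces. Its scope is not contained in $W$. The children are all nodes obtained by adding this scope to $W$ and extending the $k$ patterns.

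*Correctness.* At an accepting node, any columns of $A$ with the listed patterns form a solution. Conversely, list a solution of size at most $k$ as exactly $k$ columns, repeating columns if necessary. Its patterns define a path from the root on which every non-accepting node has a successor. Since $W$ grows, this path reaches an accepting node.

*Running time.* Consider any path from the root. Let $E_1,\dots,E_L$ be its chosen requirements and $\emptyset=W_0\subsetneq\dots\subsetneq W_L$ its row sets. Put $B_i=W_i\setminus W_{i-1}$. Let $F$ be a matrix on $W_L$ that realizes the patterns of the last node. It is valid for $T[W_L]\in\mathcal C$.

The scope of $E_i$ contains $B_i$, meets at most $t-1$ earlier blocks, and meets no later block. Greedy coloring with $t$ colors thus gives a set $I\subseteq[L]$ with $|I|\ge L/t$ such that the scope of $E_i$ avoids $B_{i'}$ for all distinct $i,i'\in I$.

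No pattern of $F$ on $W_{i-1}$ forces $E_i$. By the extension property, each column of $F$ can be changed on $B_i$ so that it misses $E_i$. Make these changes for all $i\in I$ and call the result $G$. By the choice of $I$, they do not interfere. Lemma 6 gives a valid $k$-column matrix with at least $|I|$ critical entries. Hence $L\le tk\,s(k)$.

Every node therefore has $|W|\le t^2k\,s(k)$. A pattern on $W$ has $(|W|+2)^{O(1)}$ extensions to at most $t$ further rows. So each node has $q^{O(k)}$ candidate children, and the depth bound gives the claimed time. ∎

### 2.2 The growth of sensitivity

A *flower* of length $N$ is a specification in $\mathcal C$ whose rows are partitioned into a *core* $Z$ and nonempty *petals* $P_1,\dots,P_N$. The petals have equal size, $|Z|+|P_i|\le t$, and each part is given as an ordered list. A flower may carry a matrix. Isomorphisms of flowers respect the order of the petals, the lists, the requirements, and the pattern of each column. Deleting a petal means restricting to the remaining rows.

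The next lemma lets us build instances without any computability assumption on $\mathcal C$.

**Lemma 8.** *Let $\mathcal D$ be a class of flowers, each carrying a matrix with the same fixed number of columns, possibly zero. Suppose that $\mathcal D$ is closed under isomorphism and under deleting petals, and contains arbitrarily long flowers. Then a member of length $N$ can be computed in $N^{O(1)}$ time.*

*Proof.* Color each set of $t$ petals by the isomorphism type of the flower that they form with the core. There are finitely many types. By Ramsey's theorem, $\mathcal D$ contains arbitrarily long flowers in which all these types agree. One type $\tau$ occurs for arbitrarily large lengths, and hence for all lengths $N\ge t$.

Any $t$ rows lie within the core and some $t$ petals. So the requirements of such a flower can be read off from $\tau$. The same holds for its entries or, in the ordinal case, for all comparisons within a column; we then use ranks as entries. The algorithm has the finite object $\tau$ built in. ∎

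A requirement $E$ *implies* $E'$ if every column that meets $E$ also meets $E'$. Two requirements are *equivalent* if they imply each other. A requirement of $T$ is *strongest* if it is equivalent to every requirement of $T$ that implies it.

**Lemma 9.** *For every hereditary $\mathcal C$, one of the following holds.*

- *(a) The function $s$ is bounded, and Selection($\mathcal C$) is polynomial-time solvable.*
- *(b) Given $N\ge2$, one can compute in $N^{O(1)}$ time a specification in $\mathcal C$ and a valid matrix with $O(\log N)$ columns and at least $N$ critical entries. In particular, $s(k)\ge2^{\Omega(k)}$.*

*Proof.* Suppose that, for some constant $\mu$, every $T\in\mathcal C$ has at most $\mu$ equivalence classes of strongest requirements. Choose a representative of each class. This takes polynomial time, since implication is a condition on at most $2t$ rows. A matrix is valid exactly if it meets all representatives. So the problem is Set Cover on at most $\mu$ elements, which is polynomial-time solvable. Every critical entry lies in the scope of a representative, whence $s\le t\mu$. This is (a).

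Otherwise there are specifications with arbitrarily many pairwise inequivalent strongest requirements. Only boundedly many requirements share a scope. Apply the sunflower lemma to the scopes. Then apply the pigeonhole principle to the relation used and to the positions of the core rows in the tuple. We obtain arbitrarily long flowers with requirements $E_1,\dots,E_N$ such that:

- each $E_i$ is strongest and has scope $Z\cup P_i$;
- $E_i$ arises from $E_1$ by renaming $P_1$ to $P_i$;
- whether a column meets $E_i$ is not determined by its entries in $Z$.

The last property holds because otherwise the $E_i$ would all be equivalent. The three properties survive the deletion of petals. By Lemma 8 we can compute such a flower $T$ of any length $N$. We find its requirements $E_i$ by trying the constantly many choices of $E_1$.

Call a column *open* if some choice of its entries in $P_1$, with all other entries kept, makes it miss $E_1$. Openness depends only on the pattern on $Z$. An open column can likewise be made to miss any $E_i$ by choosing its entries in $P_i$.

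We claim that every requirement $E$ of $T$ is met by an open column. Suppose not. Every non-open column meets $E_1$, so $E$ implies $E_1$. Since $E_1$ is strongest, the two are equivalent, and no open column meets $E_1$. But two columns that agree on $Z$ exist of which exactly one meets $E_1$. That column is open, a contradiction.

Take a perfect hash family of maps $\varphi$ from the rows to $[2t]$. Form the columns $\psi\circ\varphi$ for all $\psi\colon[2t]\to\Sigma_0$. These $O(\log N)$ columns show every pattern on every set of at most $2t$ rows. In particular, they do so on the union of $Z$ with any scope. By the claim, the open ones among them form a valid matrix $F$.

Change each column of $F$ on each $P_i$ so that it misses $E_i$, and call the result $G$. Lemma 6 yields the matrix in (b). One of its columns has $\Omega(N/\log N)$ critical entries. Since $s$ is nondecreasing, $s(k)\ge2^{\Omega(k)}$. ∎

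A flower with a valid matrix is *critical* if every petal $P_i$ contains a critical entry of the first column, with a witness of scope $Z\cup P_i$. Critical flowers are closed under deleting petals.

Suppose that a valid matrix has $q$ critical entries in one column, which we move to the front. Their witnesses have at least $q/t$ distinct scopes. Keep one entry for each scope and apply the sunflower lemma. At most $t$ of the kept entries lie in the core, and we delete their petals. Thus:

$(\ast)$ *A valid matrix with $q$ critical entries in one column yields a critical flower of length $\Omega(q^{1/t})-t$ with the same number of columns.*

**Lemma 10.** *Let $\mathcal C$ be hereditary and let $s$ be finite everywhere. For finite $\Sigma$, we have $s(k+1)=O(s(k))$, and hence $s(k)\le2^{O(k)}$. In the ordinal case, $s(k)\le2^{2^{O(k)}}$.*

*Proof.* Let $\Sigma$ be finite, $r=|\Sigma|^t+1$ and $k\ge r$. Take a valid matrix with $k+1$ columns, one of which has $q$ critical entries. Fix $r$ other columns. On the scope of each witness, two of these columns agree. Some pair of columns does so for at least $q/r^2$ of the critical entries. Restrict to the rows on which this pair agrees, and delete one column of the pair. The result is valid, has $k$ columns, and retains those critical entries. Hence $s(k+1)\le r^2s(k)$.

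In the ordinal case, let $b=s(p)+2$ and consider a critical flower with $k$ columns. Color each pair $i<i'$ by the $k$ patterns on the concatenation of $Z$, $P_i$ and $P_{i'}$. There are at most $p^k$ colors. If the length is at least $p^{kbp^k}$, then some $b$ petals are monochromatic. Delete all other petals.

The pattern of each column is now determined by its component of the common color. So the columns have at most $p$ different patterns. Keep only the first column with each pattern. This leaves a valid matrix with at most $p$ columns and at least $b>s(p)$ critical entries in the first one, which is impossible. The length is therefore less than $p^{kbp^k}$, and $(\ast)$ gives the bound. ∎

### 2.3 The reduction

A requirement can depend on $t$ entries of the same column. We therefore need Set Cover instances in which any $t$ elements can be covered together. A nonempty family *$t$-covers* $U$ if every set of at most $t$ elements of $U$ is contained in one of its members. The next lemma takes copies and unions in the construction of [GR26].

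**Lemma 11.** *Given a $\nu$-vertex graph $H$ and integers $\kappa\ge2$ and $h,\ell\ge1$, one can compute a family $\mathcal S$ of subsets of a nonempty set $U$, with $|U|\le\ell\,(2h)^{O(h)}\log\nu$, such that:*

- *if $H$ has a $\kappa$-clique, then at most $(\ell\kappa^2)^t$ members of $\mathcal S$ $t$-cover $U$;*
- *otherwise, every cover of $U$ uses more than $\ell h/t$ members.*

*The time is polynomial in $\nu$, $\ell$ and $(2h)^h$.*

*Proof.* Let $\Phi$ be a perfect hash family from the vertices of $H$ to $[2h]$. The elements of $U$ are the triples $(i,\varphi,J)$, where $i\in[\ell]$, $\varphi\in\Phi$, and $J$ is a simple graph on $[2h]$ with at most $h$ edges and no $\kappa$-clique. For $i\in[\ell]$ and an edge $uv$ of $H$, define the *basic set*
$$B_{i,uv}=\{(i,\varphi,J)\in U:\ \varphi(u)\varphi(v)\text{ is not an edge of }J\}.$$
Let $\mathcal S$ consist of all unions of at most $t$ basic sets.

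Suppose that $H$ has a $\kappa$-clique. No $\varphi$ maps all its edges to edges of a graph $J$ as above. So the at most $\ell\kappa^2$ basic sets belonging to these edges cover $U$. The unions of $t$-tuples of them $t$-cover $U$.

Suppose that $H$ has no $\kappa$-clique. Fix $i$ and at most $h$ edges. Choose $\varphi\in\Phi$ injective on their endpoints, and let $J$ consist of their images. Then $(i,\varphi,J)\in U$, and none of the corresponding basic sets contains it. A cover thus needs more than $h$ basic sets for every $i$. ∎

**Lemma 12.** *Let $\mathcal S$ be a family of subsets of $U\neq\emptyset$. Let $F$ be valid for $T$ and have at most $k_0$ columns, one of which has at least $2t|U|+tk_0$ critical entries. In polynomial time one can compute a matrix $A$ on the rows of $T$ and an integer $0\le b<k_0$ such that, for every $K$:*

- *if at most $K$ members of $\mathcal S$ $t$-cover $U$, then $A$ has a solution of size at most $b+K$;*
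- *if $A$ has a solution of size at most $b+K$, then at most $K$ members of $\mathcal S$ cover $U$.*

*Proof. Construction.* Let $x$ be the column with many critical entries. Delete columns of $F$ as long as it remains valid. The column $x$ survives, because it alone meets its witnesses. Call the other $b$ survivors *base columns*. For each base column, fix a *private requirement* that no other surviving column meets.

Discard the critical entries of $x$ whose rows lie in the scope of a private requirement. At least $2t|U|$ entries remain. For the row $u$ of such an entry, let $E_u$ be its witness, and join $u$ to the other such rows in the scope of $E_u$. Every $r$-vertex subgraph of the resulting graph has at most $(t-1)r$ edges. So we can greedily find an independent set of size $|U|$. Identify this set with $U$.

The scope of $E_u$ now meets $U$ exactly in $u$, and the scopes of the private requirements avoid $U$. For $S\in\mathcal S$, obtain $x_S$ from $x$ by writing the bad value in every row of $U\setminus S$. The matrix $A$ consists of the base columns and all columns $x_S$.

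*Correctness.* Given a $t$-covering subfamily, select the base columns and the columns $x_S$ of its members. A requirement missed by all base columns is met by $x$. Its scope contains at most $t$ rows of $U$, and these lie in one selected set $S$. Then $x_S$ agrees with $x$ on the scope and meets the requirement.

Conversely, consider any solution. On the scope of a private requirement, every $x_S$ agrees with $x$ and so misses that requirement. Hence all $b$ base columns are selected. For $u\in U$, no base column meets $E_u$, and $x_S$ meets it only if $u\in S$. The remaining selected columns therefore give a cover of $U$. ∎

Combine Lemmas 11 and 12 with $\ell=1$, $K=\kappa^{2t}$, $h=tK$ and $k=b+K$. If there is no clique, every cover has more than $K$ members. We obtain the following.

**Corollary 13.** *There is a computable function $a$ with positive integer values and the following property. Suppose we are given a $\nu$-vertex graph $H$, an integer $\kappa$, a specification $T$, and a valid matrix with at most $k_0$ columns, one of which has at least $a(\kappa)\log\nu+tk_0$ critical entries. Then we can compute an instance $(T,A,k)$ with $k\le k_0+a(\kappa)$ that is positive if and only if $H$ has a $\kappa$-clique. The time is polynomial in the input length and $a(\kappa)$.*

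### 2.4 The three cases

*Case 1: $s$ is bounded.* Alternative (b) of Lemma 9 fails, so (a) holds.

*Case 2: $s$ is finite everywhere but unbounded.* The upper bounds follow from Lemmas 7 and 10.

For the lower bound, take a Clique instance $(H,\kappa)$ and apply Lemma 11 with
$$\lambda=\lceil\log\log\nu\rceil,\qquad h=\lceil\lambda^{1-1/(4t)}\rceil,\qquad \ell=\lceil\lambda^{1/(2t)}\rceil .$$
For large $\nu$ we have $(\ell\kappa^2)^t\le\lambda$ and $|U|\le2^{2\lambda}$.

Apply Lemma 9(b) with $N=2^{3\lambda}$. For some integer constant $c$, it gives a valid matrix with at most $c\lambda$ columns. One of them has at least $2^{3\lambda}/(c\lambda)$ critical entries, which is enough for Lemma 12. Construct $A$ and put $k=(c+1)\lambda$. All this takes $\nu^{O(1)}$ time.

If $H$ has a $\kappa$-clique, there is a solution of size at most $k$. Otherwise every solution has size more than $\lambda^{1+1/(4t)}/t$. Let $\delta=\min\{1/(5t),\,1/(2c+2)\}$. For large $\nu$,
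$$k^{1+\delta}<\lambda^{1+1/(4t)}/t\qquad\text{and}\qquad 2^{2^{\delta k}}\le2^{2^{\lambda/2}}\le\nu .$$
So a $2^{2^{\delta k}}\cdot\mathrm{poly}$-time algorithm for the promise problem would give FPT = W[1].

*Case 3: $s(k)=\infty$ for some $k$.* By $(\ast)$, there are arbitrarily long critical flowers with some fixed number $k_0$ of columns. Lemma 8 computes one of length $\lceil a(\kappa)\log\nu\rceil+tk_0$. Corollary 13 then gives a parameterized reduction from Clique.

This proves Theorem 1. ∎

## 3 Proof of Theorem 2

Lemma 9 gives $k=O(\log s(k))$. Substituting this into Lemma 7 yields the upper bound.

For the lower bound, suppose there is a $2^{g(k)}\cdot\mathrm{poly}$-time algorithm with $g$ as in the theorem. We may replace $g$ by its running maximum. The hypothesis on $g$ is preserved, since $s$ is nondecreasing and unbounded. We build circuits for Clique that have a sensitive matrix built in.

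*Construction.* Fix $\kappa$ and write $a=a(\kappa)$. For large $\nu$, let $k_0$ be least with $s(k_0)\ge2a\log\nu$. Since $s$ is finite everywhere, $k_0$ tends to infinity with $\nu$. By Lemma 9, $k_0=O(\log\log\nu)$, so $2a\log\nu\ge a\log\nu+tk_0$.

Choose a specification in $\mathcal C$ and a valid matrix with at most $k_0$ columns that attain $s(k_0)$. Take $\lceil2a\log\nu\rceil$ critical entries in one column, and restrict to the scopes of their witnesses. This leaves $O(\log\nu)$ rows. In the ordinal case, replace entries by ranks. The result has a description of length polylogarithmic in $\nu$, and it depends only on $\kappa$ and $\nu$.

Given a $\nu$-vertex graph, apply Corollary 13 with this description as advice, and run the assumed algorithm.

*Running time.* The instance has $k\le(k_0-1)+(a+1)$. By the minimality of $k_0$,
$$g(k)=o(s(k_0-1))=o(\log\nu).$$
For every fixed $\kappa$, the computation therefore takes $O(\nu^c)$ time, with $c$ independent of $\kappa$. Simulating it by circuits contradicts Conjecture 5.

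Finally, for finite $\Sigma$, Lemma 10 gives $s(k+a)=O(s(k))$ for every constant $a$. So every $g(k)=o(s(k))$ satisfies the hypothesis. ∎

## 4 Proof of Theorems 3 and 4

Consider $\mathcal K_\Gamma$, where some $R\in\Gamma$ contains no constant tuple. Let $F$ be a valid matrix with $N$ rows. There are $\lfloor N/t\rfloor$ requirements with relation $R$ and pairwise disjoint scopes, and a constant matrix $G$ misses all of them. Lemma 6 thus turns $F$ into a valid matrix with at least $\lfloor N/t\rfloor$ critical entries. For finite $M(k)$ it follows that
$$\lfloor M(k)/t\rfloor/k\;\le\; s(k)\;\le\; M(k). \tag{1}$$
All relations are nonempty, so the columns $\psi\circ\varphi$ from the proof of Lemma 9 form a valid matrix on any row set. Hence $M(k)\ge2^{\Omega(k)}$, and (1) gives $s(k)=M(k)^{1-o(1)}$.

For both lower bounds, take a Clique instance and put
$$N=\lceil\log\nu\cdot(\log\log\nu)^2\rceil .$$
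It suffices to compute, in $N^{O(1)}$ time, a valid matrix with $N$ rows and a small number $k_0=O(\log N)$ of columns. The argument above then gives a column with $\Omega(\log\nu\cdot\log\log\nu)$ critical entries. For large $\nu$, Corollary 13 applies and produces an equivalent instance with $k\le k_0+a(\kappa)$.

*Proof of Theorem 3.* The rows of a valid matrix are distinct, so $\beta\le|\Sigma|$. By (1), $s(k)\le\beta^k$, and Lemma 7 gives the upper bound.

Choose a rational $\gamma'$ with $\gamma<\gamma'<\beta$. Fix a valid matrix $F_0$ with $d$ columns and $r\ge(\gamma')^d$ rows. Concatenate $e=\lceil\log_rN\rceil$ rows of $F_0$ in all possible ways. Any two different concatenations use different rows of $F_0$ in some position, and the $d$ columns there meet all their requirements. Keeping $N$ concatenations gives a valid matrix with $k_0=de\le\log_{\gamma'}N+d$ columns.

For fixed $\kappa$, the resulting instance satisfies
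$$\gamma^k\le\gamma^{d+a(\kappa)}N^{\log\gamma/\log\gamma'}=o(\log\nu).$$
The factor $2^{O(\gamma^k)}$ is thus at most $\nu$ once $\nu$ exceeds a computable function of $\kappa$. An algorithm with the excluded running time would give FPT = W[1]. ∎

*Proof of Theorem 4.* Every sequence of $r^2+1$ numbers has a weakly monotone subsequence of length $r+1$ [ES35]. Apply this to $k$ columns in turn. Among $2^{2^k}+1$ rows, we find three on which every column is weakly monotone. The middle row never strictly exceeds both others. Hence $s(k)\le M(k)\le2^{2^k}$, and Lemma 7 gives the upper bound.

For the lower bound we use the classical lexicographic construction of suitable orders; see Spencer [Spe71]. Identify the $N$ rows with distinct strings in $\{0,1\}^L$, where $L=\lceil\log N\rceil$. Let $d$ be least with $\binom d{\lfloor d/2\rfloor}\ge L$, so that $d=(1+o(1))\log L$. Choose distinct sets $X_1,\dots,X_L\subseteq[d]$ of size $\lfloor d/2\rfloor$.

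For each $j\in[d]$, form the *mask* in $\{0,1\}^L$ whose $i$-th bit is $1$ exactly if $j\in X_i$. Add the all-zero and all-one masks. No $X_i$ contains another, so any prescribed values on at most two positions occur in some mask. Each mask $y$ defines a column, whose entry in row $u$ is the integer with binary expansion $u\oplus y$.

Let $u,v,w$ be distinct rows. Let $i$ and $i'$ be the most significant positions in which $u$ differs from $v$ and from $w$, respectively. Some mask has $y_i=1-u_i$ and $y_{i'}=1-u_{i'}$. In its column, $u$ exceeds both $v$ and $w$. So the matrix is valid, with $k_0=d+2$ columns.

For fixed $\kappa$, the resulting instance has $k\le(1+o(1))\log\log\log\nu$. Hence $2^{2^{2^{(1-\epsilon)k}}}\le\nu$ once $\nu$ exceeds a computable function of $\kappa$. An algorithm with the excluded running time would give FPT = W[1]. ∎
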